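\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathscr{C}}
\newcommand{\Yr}{\mathscr{Y}_r}
\newcommand{\Gs}{\mathbb{G}_{\mathscr{C}}^N}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\title{Scale-free State Synchronization of At Most Weakly Unstable
Discrete-time Agents under Unknown Constant Communication Delays:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Liu, Nojavanzadeh, Saberi and
Stoorvogel on identical discrete-time linear agents that are stabilizable,
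detectable and have no eigenvalue outside the closed unit disc. The theorem
asks for a single protocol that synchronizes the states and regulates the
outputs to a constant reference, for all constant communication delays and
all networks in which the reference can reach every agent. It states that
such a protocol exists exactly when the reference is an equilibrium output of
the agent model. Our proof excludes unstable modes by examining a largest
entry of one vector. It needs no stability criterion for delay systems and no
result on the spectrum of the network.
\end{abstract}

\section{Introduction}

A multi-agent system (MAS) achieves state synchronization when the
differences between the states of its agents tend to zero. A protocol for this
purpose is called scale-free when it is built from the agent model alone and
works for networks of every size.

When the links of the network carry unknown delays, two objectives have been
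studied.
\begin{enumerate}
\item The agents follow a moving trajectory, each with its own lag. A
scale-free design for directed trees is given in \cite{delayed}.
\item The agents agree on a constant reference. Zhang, Saberi and Stoorvogel
\cite{zhang} achieve this using some knowledge of the network. Liu,
Nojavanzadeh, Saberi and Stoorvogel \cite{source} give a scale-free design
and characterize the attainable references.
\end{enumerate}

We are concerned with the main result of \cite{source}, its Theorem~2, which
contains its Theorem~1. The proof there treats the network first without and
then with delays, and it relies on four results that it does not prove: a
frequency-domain stability criterion for delay systems, a comparison between
the eigenvalues of the delayed and undelayed coupling matrices, the Schur
stability of the undelayed coupling matrix, and the formula for the
eigenvalues of a Kronecker product. The same two-stage method appears in
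\cite{delayed}. We know of no other proof of the theorem; we have not been
able to consult the monograph \cite{book} on scale-free design.

The contribution of this paper is a self-contained proof of the full theorem,
for the original protocol, with the following features.
\begin{itemize}
\item None of the four results is used, and the undelayed case needs no
separate treatment. An unstable mode is reduced to a scalar inequality, which
fails at a suitably chosen node. The sizes of the delays $\kappa_{ij}$ enter
only through the bound $|z^{-\kappa_{ij}}|\le1$ for $|z|\ge1$.
\item The precompensator is obtained by extending independent columns to a
basis. This replaces the matrix regulator equations and the recursive rank
reduction of \cite{source}.
\item Necessity is derived from the problem statement alone, without assuming
bounded trajectories. In \cite{source} the existence of an equilibrium is
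asserted without an argument.
\end{itemize}

The protocol, and the two error variables behind our elimination, are due to
\cite{source}. The largest-entry argument is the classical one for diagonally
dominant matrices \cite{taussky,chew}; see also \cite{azimzadeh}. Estimates of
this type have long been applied to consensus with delays, for example in
\cite{lee,munz}. Triangularizing a coefficient of a linear matrix equation is
also standard \cite{bartels}. Our observation is that these devices, applied
to one mode of the closed loop, prove its stability directly.

\subsection*{Notations and preliminaries}

A square matrix is Schur stable if its eigenvalues have modulus less than one.
We write $\im P$ for the image of a matrix $P$ and $(x;u)$ for the column
obtained by stacking $x$ and $u$. Matrix blocks may be empty.

Besides elementary linear algebra we use only the Hautus test \cite{hautus}.
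The pair $(A,B)$ is stabilizable, meaning that $A-BK$ is Schur stable for some
real $K$, if and only if no complex row $a\ne0$ satisfies $aA=za$ and $aB=0$
with $|z|\ge1$. The pair $(A,C)$ is detectable, meaning that $A-FC$ is Schur
stable for some real $F$, if and only if no complex column $x\ne0$ satisfies
$Ax=zx$ and $Cx=0$ with $|z|\ge1$.

A weighted graph on $\{1,\dots,N\}$ is given by numbers $a_{ij}\ge0$ with
$a_{ii}=0$, where $a_{ij}>0$ means that there is an edge from $j$ to $i$. We
put $d_{in}(i)=\sum_j a_{ij}$ and $D_{in}=\diag\{d_{in}(i)\}$. The Laplacian
matrix is $L=D_{in}-[a_{ij}]$.

\section{Problem Formulation}

The setting is that of \cite{source}. There are $N$ agents
\begin{equation}\label{agent}
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$ and $y_i\in\R^p$.

\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable, the pair $(A,C)$ is detectable, and every
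eigenvalue of $A$ has modulus at most one.
\end{assumption}

Jordan blocks of any size are allowed on the unit circle.

The agents in a nonempty set $\Cs$ measure their output relative to a constant
reference $y_r\in\R^p$. Let $\iota_i=1$ for $i\in\Cs$ and $\iota_i=0$
otherwise, and let $\bar L=[\bar\ell_{ij}]=L+\diag\{\iota_i\}$. The link from
$j$ to $i$ has a constant integer delay $\kappa_{ij}\ge0$, and
$\kappa_{ii}=0$. Agent $i$ receives
\begin{equation}\label{zeta}
\begin{aligned}
\bar\zeta_i(k)&=\frac1{2+d_{in}(i)}\sum_{j=1}^N
   \bar\ell_{ij}\bigl(y_j(k-\kappa_{ij})-y_r\bigr),\\
\hat\zeta_i(k)&=\frac1{2+d_{in}(i)}\sum_{j=1}^N
   \bar\ell_{ij}\,\xi_j(k-\kappa_{ij}),
\end{aligned}
\end{equation}
where $\xi_j$ is a vector generated by the protocol of agent $j$.

The coupling matrix $\bar D=[\bar d_{ij}]=I-(2I+D_{in})^{-1}\bar L$ is
nonnegative, with
\begin{equation}\label{D}
\bar d_{ij}=\frac{a_{ij}}{2+d_{in}(i)}\quad(j\ne i),\qquad
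\bar d_{ii}=\frac{2-\iota_i}{2+d_{in}(i)},\qquad
\sum_j\bar d_{ij}=1-\frac{\iota_i}{2+d_{in}(i)}.
\end{equation}

\begin{definition}
The set $\Gs$ consists of the weighted graphs on
$\{1,\dots,N\}\supseteq\Cs$ in which every node can be reached from $\Cs$ by a
directed path, possibly of length zero. The length of a shortest such path is
the distance of the node from $\Cs$.
\end{definition}

\begin{problem}\label{prob}
Given $\Cs$ and $y_r$, use only $(A,B,C)$ to design a protocol
\begin{equation}\label{form}
\begin{aligned}
x_{c,i}(k+1)&=A_cx_{c,i}(k)+B_{c1}\bar\zeta_i(k)+B_{c2}\hat\zeta_i(k),\\
u_i(k)&=F_cx_{c,i}(k),\qquad \xi_i(k)=H_cx_{c,i}(k),
\end{aligned}
\end{equation}
such that the following hold as $k\to\infty$, for every $N$, every graph in
$\Gs$, all delays and all initial data:
\begin{enumerate}
\item[(i)] $y_i(k)\to y_r$ for all $i$;
\item[(ii)] $x_i(k)-x_j(k)\to0$ for all $i,j$.
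\end{enumerate}
\end{problem}

\section{Main Results}

Solvability is governed by the set of equilibrium outputs of an agent,
\[
\Yr=\{y\in\R^p \mid (0;y)\in\im P\},\qquad
P=\begin{pmatrix}A-I&B\\C&0\end{pmatrix}.
\]
The first subsection shows that the protocol of \cite{source} works for every
$y_r\in\Yr$. The second shows that no protocol \eqref{form} works for any
other reference.

\subsection{Protocol design and sufficient solvability condition}

Let Assumption~\ref{ass} hold.

\medskip\noindent\textbf{Step I:}
Choose an invertible $m\times m$ matrix $(\Gamma_1\ \ \Gamma_2)$ such that
\begin{equation}\label{P1}
P_1=\begin{pmatrix}A-I&B\Gamma_1\\C&0\end{pmatrix}
\ \text{is injective}\qquad\text{and}\qquad
\{0\}\times\Yr\subseteq\im P_1 .
\end{equation}
A permutation matrix will do. The first $n$ columns of $P$ are independent by
detectability. Extend them by further columns of $P$ to a basis of $\im P$,
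let $\Gamma_1$ select the corresponding inputs, and let $\Gamma_2$ select the
others.

The precompensator, with new input $v_i\in\R^m$, is
\begin{equation}\label{pre}
\boxed{\;
\eta_i(k+1)=\eta_i(k)+(0\ \ I)\,v_i(k),\qquad
u_i(k)=\Gamma_1\eta_i(k)+(\Gamma_2\ \ 0)\,v_i(k).\;}
\end{equation}
The compensated agent has state $\bar x_i=(x_i;\eta_i)$ and matrices
\[
\bar A=\begin{pmatrix}A&B\Gamma_1\\0&I\end{pmatrix},\qquad
\bar B=\begin{pmatrix}B\Gamma_2&0\\0&I\end{pmatrix},\qquad
\bar C=\begin{pmatrix}C&0\end{pmatrix}.
\]
It again satisfies Assumption~\ref{ass}. Each eigenvalue of $\bar A$ is $1$ or
an eigenvalue of $A$. For the Hautus test, let $|z|\ge1$.
\begin{itemize}
\item Suppose $(a\ \ b)\bar B=0$ and $(a\ \ b)\bar A=z(a\ \ b)$. The first
equation gives $b=0$ and $aB\Gamma_2=0$, and the second then gives $aA=za$ and
$aB\Gamma_1=0$. Hence $aB=0$, and so $a=0$.
\item Suppose $\bar A(x;\eta)=z(x;\eta)$ and $Cx=0$. If $z=1$, then
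$P_1(x;\eta)=0$, so $(x;\eta)=0$. If $z\ne1$, then $\eta=0$ and $Ax=zx$, so
$x=0$.
\end{itemize}

\noindent\textbf{Step II:}
Choose any $K$ and $F$ that make $\bar A-\bar BK$ and $\bar A-F\bar C$ Schur
stable, and set
\begin{equation}\label{pro}
\boxed{\;
\begin{aligned}
\hat x_i(k+1)&=(\bar A-F\bar C)\hat x_i(k)+F\bar\zeta_i(k)
               -\bar BK\hat\zeta_i(k),\\
\chi_i(k+1)&=(\bar A-\bar BK)\chi_i(k)
               +\bar A\bigl(\hat x_i(k)-\hat\zeta_i(k)\bigr),\\
v_i(k)&=-K\chi_i(k),\qquad \xi_i(k)=\chi_i(k).
\end{aligned}\;}
\end{equation}
Together, \eqref{pre} and \eqref{pro} have the form \eqref{form} with
$x_{c,i}=(\eta_i;\hat x_i;\chi_i)$, and their design uses only $(A,B,C)$.

\begin{theorem}\label{suff}
Consider the MAS \eqref{agent}, \eqref{zeta} under Assumption~\ref{ass}, with
a given nonempty set $\Cs$. For all choices allowed in Steps I and II, the
protocol \eqref{pre}, \eqref{pro} solves Problem~\ref{prob} for every
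$y_r\in\Yr$. In particular, it does so for every $y_r\in\R^p$ if $(A,B,C)$ is
right-invertible and has no invariant zero at one.
\end{theorem}

\begin{proof}
In the particular case $P$ has full row rank, so $\Yr=\R^p$. It therefore
suffices to treat $y_r\in\Yr$.

By \eqref{P1} there is an $\bar x_r$ with $P_1\bar x_r=(0;y_r)$, that is,
$\bar A\bar x_r=\bar x_r$ and $\bar C\bar x_r=y_r$. In the variables
$\bar x_i-\bar x_r$, $\hat x_i$, $\chi_i$ the closed loop is homogeneous.
Stacking their last $1+\max\kappa_{ij}$ values turns it into the iteration of
a single matrix. If this matrix is Schur stable, then every $\bar x_i(k)$
tends to $\bar x_r$, which gives (i) and (ii).

Suppose instead that it has an eigenvalue $z$ with $|z|\ge1$. An eigenvector
gives a complex solution in which $\bar x_i(k)-\bar x_r$, $\hat x_i(k)$,
$\chi_i(k)$ are the $i$th columns of $z^kX$, $z^k\hat X$, $z^kZ$, for constant
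matrices $X,\hat X,Z$ that are not all zero. Define the $N\times N$ matrix $M$
by $M_{ji}=\bar d_{ij}z^{-\kappa_{ij}}$. Then $\bar\zeta_i(k)$ and
$\hat\zeta_i(k)$ are the $i$th columns of $z^k\bar CX(I-M)$ and $z^kZ(I-M)$,
and the closed loop reads
\begin{align}
(zI-\bar A)X&=-\bar BKZ,\label{m1}\\
(zI-\bar A+F\bar C)\hat X&=(F\bar CX-\bar BKZ)(I-M),\label{m2}\\
(zI-\bar A)Z&=-\bar BKZ+\bar A\bigl(\hat X-Z(I-M)\bigr).\label{m3}
\end{align}
By \eqref{m1}, the right side of \eqref{m2} equals
$(zI-\bar A+F\bar C)X(I-M)$. Since $\bar A-F\bar C$ is Schur stable, it follows
that $\hat X=X(I-M)$. Subtracting \eqref{m3} from \eqref{m1} now shows that
$\Delta=X-Z$ satisfies
\begin{equation}\label{key}
z\Delta=\bar A\Delta M .
\end{equation}
Moreover $\Delta\ne0$. Otherwise \eqref{m1} gives $(zI-\bar A+\bar BK)X=0$, so
that $X$, $Z$ and $\hat X$ all vanish.

Choose a complex $T$ with $T\bar AT^{-1}$ lower triangular, and let
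$s=(s_1,\dots,s_N)$ be the first nonzero row of $T\Delta$. Multiplying
\eqref{key} by $T$ and reading off that row gives $zs=\mu sM$, where $\mu$ is
an eigenvalue of $\bar A$. Since $|\mu|\le1\le|z|$, we obtain
\begin{equation}\label{max}
|s_i|\le\sum_j\bar d_{ij}|s_j|\qquad\text{for all }i.
\end{equation}
Among the nodes with $|s_i|$ largest, take one at least distance from $\Cs$.
By \eqref{D}, its weights $\bar d_{ij}$ sum to at most one. If $i\in\Cs$, they
sum to less than one. If $i\notin\Cs$, its predecessor $j$ on a shortest path
from $\Cs$ has $\bar d_{ij}>0$ and $|s_j|<|s_i|$. In both cases the right side
of \eqref{max} is less than $|s_i|$, a contradiction.
\end{proof}

\begin{remark}\label{cover}
Theorem~\ref{suff} covers every protocol allowed in
\cite[Theorem~2]{source}. There one takes an injective $R$ with $\im R=\Yr$,
finds $\Pi$ and $\Gamma$ with
\[
P\begin{pmatrix}\Pi\\\Gamma\end{pmatrix}=\begin{pmatrix}0\\R\end{pmatrix},
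\qquad
\rank\begin{pmatrix}A-I&B\Gamma\\C&0\end{pmatrix}=n+\rank\Gamma,
\]
and takes an injective $\Gamma_1$ with $\im\Gamma_1=\im\Gamma$. The first
equation gives the inclusion in \eqref{P1}, and the second says that $P_1$ has
full column rank. The design for \cite[Theorem~1]{source} is the case $R=I$.
(Its regulator equations are printed with a matrix $V$ in place of $I$, but
its proof uses $I$.)
\end{remark}

\subsection{Necessary and sufficient solvability condition}

We can now state the theorem of \cite{source} in full.

\begin{theorem}\label{main}
Consider the MAS \eqref{agent}, \eqref{zeta} under Assumption~\ref{ass}, with
a given nonempty set $\Cs$. Problem~\ref{prob} is solvable if and only if
$y_r\in\Yr$. For such $y_r$, the protocol \eqref{pre}, \eqref{pro} achieves
(i) and (ii) for every $N$, every graph in $\Gs$ and all constant integer
delays $\kappa_{ij}\ge0$.
\end{theorem}

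\begin{proof}
1. \emph{Necessity:} Let a protocol \eqref{form} solve Problem~\ref{prob}. Fix
$\rho\in\Cs$ and $N>\max\Cs$. Take zero delays and the graph whose only edges
run from $\rho$ to the nodes outside $\Cs$, each with weight $2$. Then
\[
\bar\zeta_\rho=\tfrac12(y_\rho-y_r),\quad
\hat\zeta_\rho=\tfrac12\xi_\rho,\qquad
\bar\zeta_N=\tfrac12(y_N-y_\rho),\quad
\hat\zeta_N=\tfrac12(\xi_N-\xi_\rho).
\]
The factor is $\frac12$ for both agents, so the states $w_i=(x_i;x_{c,i})$
satisfy
\[
w_\rho(k+1)=Gw_\rho(k)+g,\qquad w_N(k+1)=Gw_N(k)+Hw_\rho(k),
\]
with constant $g$ and $H$ and with the same matrix $G$. Take any solution of
the network. The increment $h(k)=w_\rho(k+1)-w_\rho(k)$ satisfies
$h(k+1)=Gh(k)$. No edge leaves node $N$, so adding $h$ to $w_N$ produces a
second solution. Both solutions satisfy $x_N-x_\rho\to0$, and subtracting
gives $x_\rho(k+1)-x_\rho(k)\to0$. Together with (i), this yields
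\[
P\begin{pmatrix}x_\rho(k)\\u_\rho(k)\end{pmatrix}
=\begin{pmatrix}x_\rho(k+1)-x_\rho(k)\\y_\rho(k)\end{pmatrix}
\longrightarrow\begin{pmatrix}0\\y_r\end{pmatrix}.
\]
The subspace $\im P$ is closed, so $y_r\in\Yr$.

\smallskip\noindent
2. \emph{Sufficiency:} This is Theorem~\ref{suff}.
\end{proof}

\section{Numerical Examples}

Two small examples explain why our argument departs from that of
\cite{source}. The proofs above do not depend on them.

\begin{enumerate}
\item \emph{Tracking a constant does not by itself give an equilibrium.} The
agent
\[
A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
B=\begin{pmatrix}1\\0\end{pmatrix},\qquad
C=\begin{pmatrix}1&-1\end{pmatrix}
\]
satisfies Assumption~\ref{ass}. Its equilibria are $x=(u;u)$, so $\Yr=\{0\}$.
Nevertheless the trajectory $x(k)=(k;k-1)$, $u(k)=k+1$ has $y(k)=1$ for all
$k$. Problem~\ref{prob} does not ask for bounded trajectories, which is why our
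necessity proof uses (ii) as well as (i).

\item \emph{With integer delays, it is not enough to exclude roots on the unit
circle.} The recursion $x(k+1)=2x(k)-2x(k-\kappa)$ is asymptotically stable
for $\kappa=0$, and its characteristic polynomial is
$z^{\kappa+1}-2z^\kappa+2$. A root with $|z|=1$ would satisfy $|z-2|=2$, and
hence $z+\bar z=\frac12$. This is impossible because $z$ and $\bar z$ are
algebraic integers. Yet for every $\kappa\ge1$ the product of the roots has
modulus $2$, so the recursion is unstable. Thus the criterion in
\cite[Lemma~1]{source}, as printed there for integer delays, needs a stronger
hypothesis. Our proof avoids the issue by treating all $|z|\ge1$ at once.
\end{enumerate}

\section{Conclusion}

We have reproved the scale-free synchronization theorem of \cite{source} under
its original hypotheses: stabilizable, detectable and at most weakly unstable
agents, constant delays, and networks in which every node is reachable from
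$\Cs$. Sufficiency comes down to the identity \eqref{key} and a largest entry
of one row. Necessity follows by adding the increments of one agent to the
trajectory of a follower.

\end{document}
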